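\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,bm,float}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\def\A{\mathbf A}\def\B{\mathbf B}\def\D{\mathbf D}\def\E{\mathbf E}
\def\G{\mathbf G}\def\I{\mathbf I}\def\Q{\mathbf Q}\def\Z{\mathbf Z}
\def\PP{\mathbf P}\def\HH{\mathbf H}\def\VV{\mathbf V}\def\bS{\mathbf S}
\def\bPi{\bm\Pi}
\def\bb{\mathbf b}\def\be{\mathbf e}\def\bff{\mathbf f}\def\bg{\mathbf g}
\def\br{\mathbf r}\def\bu{\mathbf u}\def\bv{\mathbf v}\def\bw{\mathbf w}
\def\bx{\mathbf x}\def\by{\mathbf y}\def\zero{\mathbf 0}
\def\K{\mathcal K}\def\R{\mathbb R}\def\Pol{\mathbb P}
\def\rmd{{\rm D}}\def\rmg{{\rm G}}\def\eps{\varepsilon}
\def\ran{{\rm range}}\def\nul{{\rm null}}\def\ind{{\rm ind}}\def\spa{{\rm span}}
\def\wt{\widetilde}\def\wh{\widehat}

\title{A lifting strategy for perturbed singular linear systems of arbitrary index}
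\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Du, Fan, and Wang showed that a rank-one lifting turns the last GMRES iterate for an inconsistent range-symmetric system into the pseudoinverse solution. Their theorem needs range symmetry, the exact matrix, and a run to termination. We give a lifting theorem that needs none of the three. Let $\A$ be any real singular matrix, and suppose that only $\B=\A+\E$ with $\|\E\|\le\eps$ can be applied. We minimize $\|\B^m\br_k\|$ over the Krylov subspace, where $m$ is a multiple of the index of $\A$, stop by a residual test, and subtract $m$ explicit terms from the iterate. For small $\eps$ and an explicit tolerance, the result is within $O(\eps)$ of the Drazin-inverse solution $\A^\rmd\bb$, and the earlier lifted iterates obey a GMRES-type bound. When $m$ is twice the index, the worst-case error is optimal to first order, up to the factor $2(1+\|\I-\A\A^\rmd\|^2)$. For range-symmetric $\A$, suitable stopping steps $k$, and small $k\eps\|\A^\dag\|$, the original lifting has error $O(k^2\eps)$ when applied to RSMAR (the case $m=1$) and $O(k\sqrt\eps)$ when applied to GMRES. The second bound is sharp, and no other stopping rule improves it. Apart from the perturbation $\E$, arithmetic is assumed to be exact.
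\end{abstract}

\section{Introduction}

Let $\A\in\R^{n\times n}$ be singular and let $\bb\in\R^n$ be nonzero. We are concerned with the possibly inconsistent system
\begin{equation}\label{lin}\A\bx=\bb\end{equation}
and with its Drazin-inverse solution $\A^\rmd\bb$. If $\A$ is range-symmetric, that is, $\ran(\A)=\ran(\A^\top)$, this vector is the pseudoinverse solution $\A^\dag\bb$. All iterations start from $\bx_0=\zero$ unless we say otherwise.

On an inconsistent range-symmetric system, GMRES \cite{SS} ends with a least squares solution \cite{BW}, which in general does not have minimum norm. For an iterate $\bx$ with residual $\br$, define the lifted vector
\begin{equation}\label{oldlift}
\wt\bx:=\bx-\frac{\br^\top\bx}{\br^\top\br}\,\br\qquad(\wt\bx:=\bx\ \mbox{ if }\br=\zero).
\end{equation}
Liu, Milzarek, and Roosta \cite{LMR} introduced this correction for MINRES. Du, Fan, and Wang \cite[Theorem 3]{DFW} proved that it maps the last GMRES iterate to $\A^\dag\bb$ for every inconsistent range-symmetric system. They also proposed RSMAR, a nonsymmetric counterpart of MINARES \cite{MOS} that minimizes $\|\A\br_k\|$, and showed that on range-symmetric systems it has the same last iterate as GMRES \cite[Theorem 6]{DFW}. In their inconsistent test RSMAR was nevertheless the more accurate of the two. They left the choice of a stopping criterion open.

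The lifting theorem of \cite{DFW} is restricted to range-symmetric matrices and to the last step. It also says nothing if the iteration works with
\begin{equation}\label{model}\B=\A+\E,\qquad\|\E\|\le\eps,\end{equation}
in place of $\A$. Such a $\B$ is typically nonsingular, and then both methods end at $\B^{-1}\bb$, which can be arbitrarily far from $\A^\dag\bb$. The model \eqref{model} covers errors in the data. It also covers inexact products \cite{SiSz}: if the Arnoldi process receives $\A\bv_j+\bff_j$ instead of $\A\bv_j$, then it is the exact process for $\E=\sum_j\bff_j\bv_j^\top$.

We prove the following results, in which $\E$ is arbitrary subject to \eqref{model}. (i) We extend RSMAR and the lifting to matrices of any index and add a stopping rule. Under one lower bound on the tolerance, we bound the error of every lifted iterate up to the stopping step (Theorem \ref{main}). For $\E=\zero$ and zero tolerance the method returns $\A^\rmd\bb$ (Corollary \ref{exact}). (ii) For small $\eps$ the error is $O(\eps)$, with explicit constants (Theorem \ref{pert}). The tolerance is computed from $\eps$ and from bounds on the index and the resolvent of $\A$. (iii) For each fixed $\A$ and $\bb$, one version of the method is optimal to first order in $\eps$, up to the factor $2(1+\|\I-\A\A^\rmd\|^2)$ (Theorem \ref{optimal}). (iv) For range-symmetric $\A$, RSMAR can be stopped by the test $\|\B\br_k\|\le3\eps\|\br_k\|$. If $(k+1)\eps\|\A^\dag\|\le1/100$, then \eqref{oldlift} has error $O(k^2\eps)$ (Theorem \ref{rsmar}). (v) Under the same assumptions, suitably stopped GMRES with \eqref{oldlift} has error $O(k\sqrt\eps)$ (Theorem \ref{upper}). The case $\eps=0$ is \cite[Theorem 3]{DFW}. This bound is sharp, whichever step is used (Theorem \ref{lower} and section \ref{example}).

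Section \ref{pre} collects notation and three standard lemmas. Section \ref{general} treats matrices of arbitrary index, and section \ref{rs} compares RSMAR with GMRES in the range-symmetric case. Section \ref{example} works out an example, and section \ref{end} lists some open questions.

{\it Other related research}. With exact data, RRGMRES \cite{CLR} reaches $\A^\dag\bb$ for range-symmetric $\A$, and DGMRES \cite{Sidi01} reaches $\A^\rmd\bb$ for any $\A$. Both restrict the search space instead of lifting, and our objective function is that of DGMRES. Finite termination at $\A^\rmd\bb$ is therefore not new in itself. Our lifting enforces interpolation conditions at the origin that are classical in semi-iterative and Krylov methods for singular systems \cite{EMN,Sidi99}, and Sidi \cite{Sidi92} recovers $\A^\rmd\bb$ by postprocessing Richardson iterates. Greenbaum, Kyanfar, and Salemi \cite{GKS} compare DGMRES with GMRES on the nonsingular part of $\A$, as we do for the lifted iterates. The ill-conditioning of GMRES on inconsistent systems is analyzed in \cite{BW,MR}, remedies are tested in \cite{LHMY,SHL}, and almost singular systems are studied in \cite{ES}. We know of no earlier error bound for lifted iterates under \eqref{model}.

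\section{Preliminaries}\label{pre}

\subsection{Notation}

The symbol $\|\cdot\|$ stands for the Euclidean norm and the spectral norm, and $\bv^*$ is the conjugate transpose of $\bv$. We write $\Pol_k$ for the complex polynomials of degree at most $k$, with $\Pol_{-1}=\{0\}$, and $\Pol_k^1$ for the real $p\in\Pol_k$ with $p(0)=1$. The coefficient of $z^j$ in $p$ is $[z^j]p$. The mean of a function $F$ over the circle $|z|=\gamma$ is
$$\langle F\rangle_\gamma:=\frac1{2\pi}\int_0^{2\pi}F(\gamma{\rm e}^{{\rm i}\varphi})\,d\varphi.$$
All operations with $\B$ are carried out exactly.

\subsection{Drazin-inverse solution and spectral splitting}\label{split}

Suppose that $\B$ has no eigenvalue on $|z|=\gamma$. Let $\Z$ be its spectral projector for the eigenvalues inside this circle, and let $\bPi:=\I-\Z$. Let $\G$ be the inverse of $\B$ on $\ran(\bPi)$ and zero on $\ran(\Z)$. These matrices are real and commute with $\B$, and $\G\B=\bPi$, $\G\bPi=\G$. On the circle,
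$(\B-z\I)^{-1}=\sum_{j\ge0}z^j\G^{j+1}-\sum_{j\ge0}z^{-j-1}\B^j\Z$. Hence
\begin{equation}\label{means}
\G=\langle(\B-z\I)^{-1}\rangle_\gamma,\qquad \B^j\Z=-\langle z^{j+1}(\B-z\I)^{-1}\rangle_\gamma\quad(j\ge0).
\end{equation}
If $\A$ has no eigenvalue in $0<|z|\le\gamma$, the same construction for $\A$ gives the Drazin inverse $\A^\rmd$ and the projector $\Z_0:=\I-\A\A^\rmd$. The index $\ind(\A)$ is the least $\alpha$ with $\A^\alpha\Z_0=\zero$.

Without range symmetry, $\A^\dag\bb$ cannot be the target. Indeed, suppose that $\A^\dag\bb$ lies in $\spa\{\bb,\A\bb,\ldots\}$ for every $\bb$. For $\bb\in\nul(\A)$ this gives $\A^\dag\bb\in\nul(\A)\cap\ran(\A^\top)=\{\zero\}$. Thus $\nul(\A)\subseteq\nul(\A^\top)$, and $\A$ is range-symmetric.

\begin{lemma}\label{resolvent}
Let $\A$ have no eigenvalue in $0<|z|\le\gamma$, let $\|(\A-z\I)^{-1}\|\le\Gamma$ on $|z|=\gamma$, and let \eqref{model} hold with $\eps\Gamma<1$. Put $\xi:=\eps\Gamma/(1-\eps\Gamma)$. Then $\|(\B-z\I)^{-1}\|\le\Gamma/(1-\eps\Gamma)$ on the circle. For all $\bv$ and $j\ge0$,
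$$\max\big\{\|(\G-\A^\rmd)\bv\|,\ \gamma^{-j-1}\|(\B^j\Z-\A^j\Z_0)\bv\|\big\}\le\xi\,\big\langle\|(\A-z\I)^{-1}\bv\|\big\rangle_\gamma.$$
\end{lemma}
\begin{proof}
The first claim follows from the Neumann series. The second follows from \eqref{means} and
\begin{equation}\label{resid}(\B-z\I)^{-1}-(\A-z\I)^{-1}=-(\B-z\I)^{-1}\E(\A-z\I)^{-1}.\qedhere\end{equation}
\end{proof}

\subsection{Krylov subspaces and residual polynomials}

Let $\K_k:=\spa\{\bb,\B\bb,\ldots,\B^{k-1}\bb\}$ with $\K_0=\{\zero\}$, and let $\ell\le n$ be the largest dimension of these spaces. The Arnoldi process gives $\B\VV_\ell=\VV_\ell\HH_\ell$, where $\HH_\ell=(h_{ij})$ is unreduced upper Hessenberg. The first $k$ columns $\VV_k=[\bv_1,\ldots,\bv_k]$ are an orthonormal basis of $\K_k$, and $\bv_1=\bb/\|\bb\|$. We measure convergence against
$$\rho_k:=\min_{p\in\Pol_k^1}\|p(\B)\bPi\bb\|,$$
the GMRES residual norm for the consistent system $\B\bx=\bPi\bb$. It does not involve the eigenvalues inside the circle.

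The next lemma is the familiar description of the zeros of a GMRES polynomial as harmonic Ritz values; see, for example, \cite{GR}.

\begin{lemma}\label{zeros}
Let $\bff\in\R^n$, and let $p$ be a minimizer of least degree of $\|p(\B)\bff\|$ over $\Pol_k^1$. Then $p(\B)\bff\perp\B s(\B)\bff$ for all $s\in\Pol_{k-1}$. For each zero $\theta$ of $p$ there is a vector $\bv=s(\B)\bff$, $s\in\Pol_{k-1}$, with $\B\bv\ne\zero$ and $1/\theta=(\B\bv)^*\bv/\|\B\bv\|^2$.
\end{lemma}
\begin{proof}
The orthogonality expresses the normal equations. Write $p=(1-z/\theta)s$ and $\bv=s(\B)\bff$, so that $p(\B)\bff=\bv-\B\bv/\theta$. If $\B\bv=\zero$, the real part of $s$ would be a minimizer of lower degree. The inner product with $\B\bv$ gives the formula.
\end{proof}

\begin{lemma}\label{coeff}
Let all zeros of $p\in\Pol_k^1$ have modulus at least $1/\lambda$. Let $T=\sum_{i=0}^mc_iz^i$ be the Taylor polynomial of $1/p$ at zero, and put $\Lambda_k:=(2k+m)\lambda$. Then
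$$|[z^j]p|\le\frac{(k\lambda)^j}{j!},\qquad\sum_{i=0}^m|c_i|\lambda^{-i}\le\binom{k+m}m,\qquad|[z^j](pT)|\le\frac{\Lambda_k^j}{j!}.$$
\end{lemma}
\begin{proof}
Coefficientwise, $p$ is majorized by $(1+\lambda z)^k$ and hence by ${\rm e}^{k\lambda z}$. Likewise $1/p$ is majorized by $(1-\lambda z)^{-k}$, so $|c_i|\le k(k+1)\cdots(k+i-1)\lambda^i/i!$. Summation gives the second bound. It also follows that $T$ is majorized by ${\rm e}^{(k+m)\lambda z}$, which gives the third.
\end{proof}

\subsection{Summary of symbols}

\begin{table}[H]
\caption{Symbols used throughout the paper}
\begin{center}
\begin{tabular}{l|l}\toprule
$\A$, $\B$, $\eps$ & exact matrix, available matrix, bound on their distance\\
$\Z$, $\bPi$ & spectral projectors of $\B$ inside and outside the circle\\
$\G$ & inverse of $\B$ on $\ran(\bPi)$, zero on $\ran(\Z)$\\
$\rho_k$ & GMRES residual norm for $\B\bx=\bPi\bb$\\
$m$, $\tau$, $k_\star$ & power in the objective, tolerance, stopping step\\
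$\lambda$, $\Lambda_k$ & upper bound on $2\|\G\|$, and $(2k+m)\lambda$\\
$\wt\bx_k$, $\wh\bx_k$ & the lifted vectors \eqref{oldlift} and \eqref{newlift}\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Lifting for singular linear systems of arbitrary index}\label{general}

\subsection{The method MAR$_m$ and its lifting strategy}

Fix an integer $m\ge1$ and a tolerance $\tau\ge0$. At step $k\ge0$, let $p_k=1-zq_k$ be a minimizer of least degree of $\|\B^mp(\B)\bb\|$ over $\Pol_k^1$, and set
$$\bx_k:=q_k(\B)\bb,\qquad\br_k:=\bb-\B\bx_k=p_k(\B)\bb.$$
Thus $\bx_k$ minimizes $\|\B^m(\bb-\B\bx)\|$ over $\K_k$. We call this method MAR$_m$; MAR$_1$ is RSMAR. With $1/p_k(z)=\sum_{i\ge0}c_iz^i$, we define the lifted vector
\begin{equation}\label{newlift}\wh\bx_k:=\bx_k-\sum_{i=1}^mc_i\B^{i-1}\br_k.\end{equation}
The stopping step $k_\star$ is the first $k\ge0$ with
\begin{equation}\label{stop}\|\B^m\br_k\|\le\tau\|\br_k\|.\end{equation}
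For $m=1$ this is a transpose-free form of the least squares test in LSQR \cite{PS}.

Everything is available from $\min\{k+m,\ell\}$ Arnoldi steps. For $k\le\ell$ we have $\bx_k=\VV_k\by$, where $\by\in\R^k$ minimizes
$$\Big\|\HH_\ell^m\Big(\|\bb\|\be_1-\HH_\ell\begin{bmatrix}\by\\\zero\end{bmatrix}\Big)\Big\|,$$
and this involves at most the first $k+m$ columns of $\HH_\ell$. Moreover $q_k=\sum_jy_j\phi_j$, where $\phi_1=1/\|\bb\|$ and $h_{j+1,j}\phi_{j+1}=z\phi_j-\sum_{i\le j}h_{ij}\phi_i$. It suffices to run this recurrence modulo $z^m$, because $c_0=1$ and $c_i=\sum_{j<i}([z^j]q_k)c_{i-1-j}$. The lifting needs no further product with $\B$.

\subsection{The error of the lifted vectors}

Our main theorem concerns an arbitrary matrix $\B$. Its key point is part (a): until the test \eqref{stop} is met, $p_k$ cannot have a zero near the origin, even if $\B$ has eigenvalues there.

\begin{theorem}\label{main}
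Let $\B\in\R^{n\times n}$ have no eigenvalue on $|z|=\gamma$, and let $\Z$ and $\G$ be as in section \ref{split}. Let $\lambda>0$ satisfy $\lambda\ge2\|\G\|$, and assume that
\begin{equation}\label{tol}\tau\ge2\sum_{i\ge0}\lambda^i\|\B^{m+i}\Z\|.\end{equation}
Then $k_\star\le\ell$, and the following hold for $0\le k\le k_\star$.
\begin{itemize}
\item[\rm(a)] The minimizer $p_k$ is unique, and its zeros have modulus at least $1/\lambda$.
\item[\rm(b)] $\displaystyle\|\wh\bx_k-\G\bb\|\le\frac{\lambda^{m+1}}2\binom{k+m}m\|\B^m\br_k\|+\sum_{j\ge m}\frac{\Lambda_k^{j+1}}{(j+1)!}\|\B^j\Z\bb\|$.
\item[\rm(c)] $\displaystyle\|\B^m\br_k\|\le\|\B\|^m\rho_k+\sum_{j\ge0}\frac{(k\lambda)^j}{j!}\|\B^{m+j}\Z\bb\|$.
\item[\rm(d)] If $k=k_\star$, then $\displaystyle(1-\tau\|\G\|^m)\|\br_k\|\le\sum_{j\ge0}\frac{(k\lambda)^j}{j!}\|\B^j\Z\bb\|$.
\end{itemize}
\end{theorem}

\begin{proof}
Consider the assertion
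$$({\rm I}_j)\qquad 0<\|\bw\|\le\lambda\|\B\bw\|\quad\mbox{whenever }\bw=\B^ms(\B)\bb\mbox{ with }0\ne s\in\Pol_{j-1}.$$
It is vacuous for $j=0$. Assume $({\rm I}_j)$, and assume that \eqref{stop} fails at the steps $0,\ldots,j$. We prove $({\rm I}_{j+1})$.

Take $0\ne s\in\Pol_j$. Put $s_0=s$, and for $i=0,\ldots,j$ define $a_i$ and $s_{i+1}\in\Pol_{j-i-1}$ by
$$a_i=s_i(0),\qquad s_i=a_ip_{j-i}+zs_{i+1}.$$
Then $s_{j+1}=0$ and $s=\sum_{i=0}^ja_iz^ip_{j-i}$. The vectors $\bw_i:=\B^ms_i(\B)\bb$ satisfy
$$\bw_i=a_i\B^m\br_{j-i}+\B\bw_{i+1},$$
and the two terms on the right are orthogonal by Lemma \ref{zeros} with $\bff=\B^m\bb$. By $({\rm I}_j)$ we get $\|\bw_{i+1}\|\le\lambda\|\B\bw_{i+1}\|\le\lambda\|\bw_i\|$. Therefore
\begin{equation}\label{ai}|a_i|\,\|\B^m\br_{j-i}\|\le\|\bw_i\|\le\lambda^i\|\bw_0\|.\end{equation}
Some $a_i$ is nonzero, and $\|\B^m\br_{j-i}\|>\tau\|\br_{j-i}\|\ge0$ for every $i$. Hence $\bw_0\ne\zero$. If $\tau>0$, then \eqref{ai} and \eqref{tol} give
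$$\|\Z\bw_0\|=\Big\|\sum_{i=0}^ja_i\B^{m+i}\Z\br_{j-i}\Big\|\le\frac{\|\bw_0\|}\tau\sum_{i=0}^j\lambda^i\|\B^{m+i}\Z\|\le\frac12\|\bw_0\|.$$
If $\tau=0$, then $\B^m\Z=\zero$ by \eqref{tol}, and so $\Z\bw_0=\zero$. In both cases the identity $\bw_0=\G\B\bw_0+\Z\bw_0$ yields $\|\bw_0\|\le\frac\lambda2\|\B\bw_0\|+\frac12\|\bw_0\|$. This proves $({\rm I}_{j+1})$.

Since $({\rm I}_j)$ implies $\dim\K_j=j$, the test cannot fail at all of the steps $0,\ldots,\ell$. Thus $k_\star\le\ell$, and $({\rm I}_k)$ holds for all $k\le k_\star$.

(a) Two minimizers differ by $zs$ with $s\in\Pol_{k-1}$ and $\B^{m+1}s(\B)\bb=\zero$, so $s=0$ by $({\rm I}_k)$. For a zero $\theta$ of $p_k$, Lemma \ref{zeros} and $({\rm I}_k)$ give $1/|\theta|\le\|\bv\|/\|\B\bv\|\le\lambda$.

(b) Let $T=\sum_{i=0}^mc_iz^i$. By \eqref{newlift}, $\wh\bx_k=\wh q(\B)\bb$ with $\wh q=(1-p_kT)/z$. Hence $\bb-\B\wh\bx_k=T(\B)\br_k$. Because $\G\B^i=\G^{m-i+1}\B^m$ for $0\le i\le m$, we obtain
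$$\G\bb-\bPi\wh\bx_k=\G T(\B)\br_k=\sum_{i=0}^mc_i\G^{m-i+1}\B^m\br_k.$$
By (a), Lemma \ref{coeff}, and $\|\G\|\le\lambda/2$, the norm of this vector is at most the first term in (b). Next, $p_kT=1+O(z^{m+1})$, so
$$\Z\wh\bx_k=-\sum_{j\ge m}\big([z^{j+1}](p_kT)\big)\B^j\Z\bb.$$
By Lemma \ref{coeff}, its norm is at most the second term in (b).

(c) Let $p$ be a minimizer of least degree in the definition of $\rho_k$. In Lemma \ref{zeros} with $\bff=\bPi\bb$ we have $\bv=\G\B\bv$, so the zeros of $p$ have modulus at least $1/\lambda$. Now apply Lemma \ref{coeff} to the last term in
$$\|\B^m\br_k\|\le\|\B^mp(\B)\bb\|\le\|\B\|^m\rho_k+\|p(\B)\B^m\Z\bb\|.$$

(d) Use $\br_k=\G^m\B^m\br_k+p_k(\B)\Z\bb$, the test \eqref{stop}, part (a), and Lemma \ref{coeff}.
\end{proof}

\begin{corollary}\label{exact}
Let $\B=\A$, $m\ge\ind(\A)$, and $\tau=0$. Then $\wh\bx_{k_\star}=\A^\rmd\bb$, and for $0\le k\le k_\star$,
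$$\|\wh\bx_k-\A^\rmd\bb\|\le2^m\binom{k+m}m\|\A^\rmd\|^{m+1}\|\A^m\br_k\|,\qquad\|\A^m\br_k\|\le\|\A\|^m\rho_k.$$
\end{corollary}
\begin{proof}
For small $\gamma$ we have $\G=\A^\rmd$ and $\B^m\Z=\zero$. Apply Theorem \ref{main} and let $\lambda$ decrease to $2\|\A^\rmd\|$.
\end{proof}

For a general $\bx_0$, one applies the method to the right-hand side $\bb-\A\bx_0$ and adds $\bx_0$. The result is $\A^\rmd\bb+(\I-\A^\rmd\A)\bx_0$.

Suppose in Corollary \ref{exact} that $\A$ is range-symmetric, $\bb\notin\ran(\A)$, and $m=1$. Then $\br_{k_\star}$ is a nonzero null vector of $\A$, so it is orthogonal to $\A^\dag\bb=\bx_{k_\star}-c_1\br_{k_\star}$. In this case \eqref{newlift} reduces to \eqref{oldlift} at the last step.

\subsection{Perturbed systems}

A perturbation of size $\eps$ can split the zero eigenvalue of $\A$ into eigenvalues of size $\eps^{1/\ind(\A)}$. The error of the lifted vector is still linear in $\eps$. To keep the constants short, we scale $\A$ so that its nonzero eigenvalues lie outside the closed unit disc, and we take $\gamma=1$.

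\begin{theorem}\label{pert}
Let $\A$ be singular with no eigenvalue in $0<|z|\le1$. Let $\alpha\ge\ind(\A)$ and $d\ge1$ be integers, and let $\|(\A-z\I)^{-1}\|\le\Gamma$ on $|z|=1$. Put
$$\lambda=4\Gamma,\qquad\eps_1=2\Gamma^2\eps,\qquad m=d\alpha,\qquad\tau=2\alpha\lambda^\alpha\eps_1^d.$$
Assume \eqref{model} and $2\alpha\lambda^{2\alpha}\eps_1\le1$. Then $k_\star\le\ell$ and $\|\G\bb-\A^\rmd\bb\|\le\eps_1\|\bb\|$. For every $k\le k_\star$ with $\eps_1\Lambda_k^\alpha\le1/2$,
\begin{equation}\label{pertbound}
\|\wh\bx_k-\G\bb\|\le3\alpha^2\lambda^{\alpha+1}\Lambda_k^{m+\alpha}\eps_1^d\|\bb\|+\frac\lambda2(\Lambda_k\|\B\|)^m\rho_k,
\end{equation}
and the last term can be omitted if $k=k_\star$.
\end{theorem}

\begin{proof}
Since $\A$ is singular, $\Gamma\ge1$, and hence $\eps\Gamma\le1/2$. Lemma \ref{resolvent} and \eqref{means} give
$$\|\G-\A^\rmd\|\le\eps_1,\qquad\|\B^\alpha\Z\|\le\eps_1,\qquad\|\G\|\le\lambda/2,\qquad\|\B^j\Z\|\le\lambda/2\quad(j\ge0).$$
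By submultiplicativity, $\|\B^j\Z\|\le\frac\lambda2\eps_1^{\lfloor j/\alpha\rfloor}$. Let $t\ge1$ satisfy $\eps_1t^\alpha\le1/2$. Summing in blocks of $\alpha$ terms, we find for every integer $a\ge0$ that
\begin{equation}\label{blocks}\sum_{j\ge a\alpha}t^j\|\B^j\Z\|\le\alpha\lambda t^{\alpha-1}(\eps_1t^\alpha)^a.\end{equation}
The choice $t=\lambda$, $a=d$ gives \eqref{tol}, so Theorem \ref{main} applies.

Now take $t=\Lambda_k\ge\lambda$. By \eqref{blocks} with $a=d$, the series in Theorem \ref{main}(b) is at most $\alpha\lambda\Lambda_k^{m+\alpha}\eps_1^d\|\bb\|$, and the series in (c) is at most $\alpha\lambda\Lambda_k^{\alpha-1}\eps_1^d\|\bb\|$. In particular,
\begin{equation}\label{ares}\|\B^m\br_k\|\le4\alpha^2\lambda^{\alpha+1}\Lambda_k^{\alpha-1}\eps_1^d\|\bb\|+\|\B\|^m\rho_k.\end{equation}
We also have $\tau\|\G\|^m\le2^{-m}\cdot2\alpha\lambda^\alpha(\eps_1\lambda^\alpha)^d\le1/2$. If $k=k_\star$, then (d) and \eqref{blocks} with $a=0$ give $\|\br_k\|\le2\alpha\lambda\Lambda_k^{\alpha-1}\|\bb\|$. By \eqref{stop}, the bound \eqref{ares} then holds without its last term. Finally, insert \eqref{ares} into (b) and use
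$\frac12\lambda^{m+1}\binom{k+m}m\le\frac\lambda2\Lambda_k^m\le\frac12\Lambda_k^{m+1}$.
\end{proof}

For $d=2$, the number of steps enters the final error only through a term of second order. We next show that the first-order term is essentially unavoidable. Define
$$L(\E):=-\big\langle(\A-z\I)^{-1}\E(\A-z\I)^{-1}\bb\big\rangle_1,\qquad\kappa_\rmd:=\max_{\E\in\R^{n\times n},\ \|\E\|\le1}\|L(\E)\|.$$

\begin{theorem}\label{optimal}
Fix $\bb$, and fix $\A$, $\alpha$, and $\Gamma$ as in Theorem \ref{pert}. The following hold as $\eps\to0$, with implied constants that depend only on these data.
\begin{itemize}
\item[\rm(a)] For $d=2$ and every $\|\E\|\le\eps$, we have $\wh\bx_{k_\star}-\A^\rmd\bb=L(\E)+O(\eps^2)$. The error is thus at most $\kappa_\rmd\eps+O(\eps^2)$.
\item[\rm(b)] There is a real matrix $\A'$ with the same Jordan structure at zero as $\A$ such that $\|\A'-\A\|\le\eps$ and
$$\|(\A')^\rmd\bb-\A^\rmd\bb\|\ge\frac{\kappa_\rmd\eps}{1+\|\Z_0\|^2}-O(\eps^2).$$
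\end{itemize}
\end{theorem}

\begin{proof}
(a) Since $k_\star\le n$, Theorem \ref{pert} gives $\wh\bx_{k_\star}-\G\bb=O(\eps^2)$. By \eqref{means} and \eqref{resid}, $\G\bb-\A^\rmd\bb=L(\E)+O(\eps^2)$.

(b) Let $\E$ attain the maximum defining $\kappa_\rmd$. For small real $t$, let $\Z_t$, $\bPi_t$, and $\G_t$ belong to $\B_t=\A+t\E$. They are analytic in $t$ by \eqref{means}. We use the standard intertwining matrix $\bS_t=\Z_t\Z_0+\bPi_t\bPi_0$ (see \cite{Kato}), which satisfies $\bS_0=\I$ and $\bS_t\Z_0=\Z_t\bS_t$. Set
$$\A_t:=\B_t\bPi_t+\bS_t\A\Z_0\bS_t^{-1}.$$
This matrix equals $\B_t$ on $\ran(\bPi_t)$. On $\ran(\Z_t)$ it is similar to the nilpotent part of $\A$. So it has the required Jordan structure, and
$$\A_t^\rmd\bb=\G_t\bb=\A^\rmd\bb+tL(\E)+O(t^2).$$

The difference $\D_t:=\A_t-\B_t=\bS_t\A\Z_0\bS_t^{-1}-\B_t\Z_t$ satisfies $\D_0=\zero$ and $\D_t=\Z_t\D_t\Z_t$. With a dot for the derivative at $t=0$, it follows that
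$$\dot\D=\Z_0\dot\D\Z_0=\Z_0\big(\dot\bS\A\Z_0-\A\Z_0\dot\bS-\E\Z_0-\A\dot\Z\big)\Z_0.$$
Differentiating $\Z_t^2=\Z_t$ gives $\Z_0\dot\Z\Z_0=\zero$, and hence $\Z_0\dot\bS\Z_0=\zero$. As $\A$ commutes with $\Z_0$, we get $\dot\D=-\Z_0\E\Z_0$. Therefore $\|\A_t-\A\|\le(1+\|\Z_0\|^2)|t|+O(t^2)$. Take $\A'=\A_t$ with $t=\eps/(1+\|\Z_0\|^2)-C\eps^2$ and a large enough constant $C$.
\end{proof}

The input $\B=\A$ is compatible with both exact matrices $\A$ and $\A'$. Whatever a method returns on this input, its error for one of them is at least half the distance in (b). In this sense MAR$_{2\alpha}$ with lifting is optimal to first order up to the factor $2(1+\|\Z_0\|^2)$.

\section{Lifting for perturbed range-symmetric linear systems}\label{rs}

In this section $\A\ne\zero$ is range-symmetric and \eqref{model} holds. Then $\PP:=\A\A^\dag=\A^\dag\A$ and $\Q:=\I-\PP=\Z_0$ are orthogonal projectors. We write
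$$\sigma:=\frac1{\|\A^\dag\|},\qquad\delta:=\frac\eps\sigma,\qquad\bx_\star:=\A^\dag\bb,\qquad\br_\star:=\Q\bb,\qquad\chi:=\|\bx_\star\|+\frac{\|\br_\star\|}\sigma,$$
and we take $\gamma=\sigma/2$. Up to an absolute constant, $\delta\chi$ is Wedin's first-order bound \cite{Wedin} on the change of $\bx_\star$ under a perturbation that preserves the rank. From $\PP=\A^\dag\A$ and $\Q\A=\zero$ we have, for every vector $\bv$,
\begin{equation}\label{PQ}\|\PP\bv\|\le(\|\B\bv\|+\eps\|\bv\|)/\sigma,\qquad\|\Q\B\bv\|\le\eps\|\bv\|.\end{equation}

\subsection{RSMAR and a stopping criterion}

Here the tolerance depends on $\eps$ alone, and all constants are absolute.

\begin{theorem}\label{rsmar}
Let $m\in\{1,2\}$, $\tau=3\eps^m$, and $\delta\le1/100$. Then $k_\star\le\ell$. Moreover, $k_\star\le j$ whenever $(j+1)\delta\le1/100$ and $\|\B\|^m\rho_j\le\eps^m\|\Z\bb\|$. If $k=k_\star$ satisfies $(k+1)\delta\le1/100$, then
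\begin{align*}
\max\{\|\wh\bx_k-\bx_\star\|,\|\wt\bx_k-\bx_\star\|\}&\le26(k+1)^2\delta\chi&&\mbox{for }m=1,\\
\|\wh\bx_k-\bx_\star\|&\le\big(5+29(k+1)^3\delta\big)\delta\chi&&\mbox{for }m=2.
\end{align*}
\end{theorem}

\begin{proof}
On $|z|=\sigma/2$ we have $\|(\A-z\I)^{-1}\|\le2/\sigma$, and the vector
$(\A-z\I)^{-1}\bb=(\I-z\A^\dag)^{-1}\bx_\star-\br_\star/z$
has norm at most $2\chi$. Lemma \ref{resolvent} applies with $\xi\le2.05\delta$ and gives
$$\|\G\bb-\bx_\star\|\le4.1\delta\chi,\quad\|\G\|\le1.05/\sigma,\quad\|\Z-\Q\|\le0.0205,\quad\|\Z\bb-\br_\star\|\le2.05\eps\chi.$$
In particular $\|\Z\|\le1.021$ and $\|\Z\bb\|\le1.021\sigma\chi$. For $\bv\in\ran(\Z)$ we have $\B\bv=\Q\B\bv+(\Z-\Q)\B\bv$. By \eqref{PQ}, $\|\B\bv\|\le\nu\|\bv\|$ with $\nu:=1.021\eps$. Take $\lambda=2.1/\sigma$. The right-hand side of \eqref{tol} is at most $2\|\Z\|\nu^m/(1-\lambda\nu)\le2.2\eps^m$, so Theorem \ref{main} applies.

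Let $j\le k_\star$ satisfy the two stated conditions. Then ${\rm e}^{j\lambda\nu}\le1.022$, and part (c) gives $\|\B^m\br_j\|\le2.07\eps^m\|\Z\bb\|$. Part (a) and Lemma \ref{coeff} give $\|\Z\br_j-\Z\bb\|\le0.022\|\Z\bb\|$, whence $\|\Z\bb\|\le1.05\|\br_j\|$. So \eqref{stop} holds at step $j$, which proves the bound on $k_\star$.

Now let $k=k_\star$ with $(k+1)\delta\le1/100$. Since $\tau\|\G\|^m\le0.0315$, part (d) gives $\|\br_k\|\le1.06\|\Z\bb\|$. Also $\Lambda_k\le4.2(k+1)/\sigma$ and ${\rm e}^{\Lambda_k\nu}\le1.044$. By part (b),
$$\|\wh\bx_k-\G\bb\|\le\left(\frac{\lambda^{m+1}}2(k+1)^m\cdot3.18\eps^m+1.044\frac{\Lambda_k^{m+1}\nu^m}{(m+1)!}\right)\|\Z\bb\|.$$
This is at most $17(k+1)^2\delta\chi$ for $m=1$ and $29(k+1)^3\delta^2\chi$ for $m=2$. Adding $4.1\delta\chi$ gives the bounds for $\wh\bx_k$.

It remains to treat $\wt\bx_k$ for $m=1$. If $\br_k=\zero$, then $\wt\bx_k=\wh\bx_k$. Otherwise let $\bu=\br_k/\|\br_k\|$. Since $\wh\bx_k-\bx_k$ is parallel to $\bu$,
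$$\wt\bx_k-\bx_\star=(\I-\bu\bu^\top)(\wh\bx_k-\bx_\star)-(\bu^\top\bx_\star)\bu.$$
By \eqref{PQ} and \eqref{stop}, $|\bu^\top\bx_\star|\le\|\PP\bu\|\|\bx_\star\|\le4\delta\chi$. The total is at most $(17(k+1)^2+8.1)\delta\chi$.
\end{proof}

\subsection{GMRES and the loss of half the accuracy}

Let $\bx_k^\rmg=q(\B)\bb$ be the $k$th GMRES iterate for $\B\bx=\bb$, where $p=1-zq$ is a minimizer of least degree of $\|p(\B)\bb\|$ over $\Pol_k^1$. Let $\wt\bx_k^\rmg$ be its lifted vector \eqref{oldlift}. For fixed $k$ we abbreviate these vectors to $\bx$ and $\wt\bx$, and we put
$$\br:=p(\B)\bb,\qquad c:=q(0)=\sum_{p(\theta)=0}1/\theta,$$
where zeros are counted with multiplicity. The polynomial $q-cp$ vanishes at zero. Hence $\bx-c\br$ lies in $\B\K_k$, which is orthogonal to $\br$, and so
\begin{equation}\label{inBK}\wt\bx=\bx-c\br\in\B\K_k.\end{equation}
For MINRES, the fact that $\wt\bx$ is the projection of $\bx$ onto this space is \cite[Proposition 1]{LMR}. From $\PP\bx=\A^\dag(\bb-\br-\E\bx)$ we obtain
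\begin{equation}\label{errid}\wt\bx-\bx_\star=-(\A^\dag+c\I)\PP\br-\A^\dag\E(\wt\bx+c\br)+\Q\wt\bx.\end{equation}
Let $\mu_0=\infty$, and for $1\le j\le\ell$ let $\mu_j$ be the smallest singular value of $\B\VV_j$. It can be read from the first $j$ columns of $\HH_\ell$, and it does not increase with $j$.

\begin{theorem}\label{upper}
Let $k$ be the largest $j\le\ell$ with $\mu_j>\sqrt{\eps\sigma}$. If $(k+1)\delta\le1/100$, then
$$\|\wt\bx_k^\rmg-\bx_\star\|\le9(k+1)\sqrt\delta\,\chi.$$
\end{theorem}

\begin{proof}
Put $t=\sqrt\delta\le0.1$. For $\bv$ in the complex span of $\K_k$, the choice of $k$ gives $\eps\|\bv\|\le t\|\B\bv\|$ and $\eps\|\bv\|^2\le\|\B\bv\|^2/\sigma$. With \eqref{PQ} this yields
\begin{equation}\label{angle}\|\Q\B\bv\|\le t\|\B\bv\|\end{equation}
and
$$|(\B\bv)^*\bv|\le\|\B\bv\|\|\PP\bv\|+\|\Q\B\bv\|\|\bv\|\le(2+t)\|\B\bv\|^2/\sigma.$$
By Lemma \ref{zeros}, $|c|\le2.1k/\sigma$.

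We claim that $\|\PP\br\|\le3.3t\|\br\|$. We may assume $\br\ne\zero$. Then $k<\ell$, for otherwise $\B$ would be invertible on $\K_\ell$ and $\br$ would vanish. So there is a unit vector $\by\in\K_{k+1}$ with $\|\B\by\|\le\sqrt{\eps\sigma}$, and \eqref{PQ} gives $\|\PP\by\|\le1.1t$. Write $\by=a\br+\bg$ with $\bg\in\B\K_k$; this sum is orthogonal. By \eqref{angle},
$$\|\bg\|^2=\by^\top\bg\le\|\PP\by\|\|\bg\|+\|\Q\bg\|\le2.1t\|\bg\|.$$
Thus $\|\bg\|\le2.1t$, $\|a\br\|\ge0.977$, and $\|a\PP\br\|\le3.2t$. The claim follows.

The claim implies $\|\Q\br\|\ge0.94\|\br\|$. Since $\Q\br=\br_\star-\Q\E(\wt\bx+c\br)$ and $\eps|c|\le0.021$, we get
$\|\br\|\le1.09(\|\br_\star\|+\eps\|\wt\bx\|)$.
By \eqref{inBK} and \eqref{angle}, $\|\Q\wt\bx\|\le t\|\wt\bx\|$. Hence \eqref{errid} shows that $\omega:=\|\wt\bx-\bx_\star\|$ satisfies
\begin{align*}
\omega&\le\big(3.3(1+2.1k)t+2.1kt^2\big)\|\br\|/\sigma+1.1t\|\wt\bx\|\\
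&\le7.8(k+1)t\|\br_\star\|/\sigma+1.2t(\|\bx_\star\|+\omega).
\end{align*}
Solving for $\omega$ finishes the proof.
\end{proof}

If $\eps=0$ and $\bb\notin\ran(\A)$, then $\mu_{\ell-1}>0=\mu_\ell$. Theorem \ref{upper} then says that $\wt\bx_{\ell-1}^\rmg=\A^\dag\bb$. After the shift by $\bx_0$, this is \cite[Theorem 3]{DFW}.

The square root is not caused by the stopping rule. For every inconsistent positive semidefinite system, a single perturbation produces it at all steps where $\rho_k/\rho_{k-1}$ is not small.

\begin{theorem}\label{lower}
Let $\A\ne\zero$ be symmetric positive semidefinite, $\beta:=\|\br_\star\|>0$, $0<n\delta\le1/2$, and $\B=\A+\eps\Q$. For each $1\le k\le\ell$, either $\|\wt\bx_k^\rmg-\bx_\star\|\ge\beta/(12\eps)$, or $\rho_{k-1}>0$ and
$$\|\wt\bx_k^\rmg-\bx_\star\|\ge\frac{k+1}{\|\A\|}\max\left\{\rho_k,\frac{\eps\beta^2}{4\|\A\|\rho_{k-1}}\right\}\ge\frac{(k+1)\beta}{2\|\A\|}\sqrt{\frac\eps{\|\A\|}\cdot\frac{\rho_k}{\rho_{k-1}}}.$$
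\end{theorem}

\begin{proof}
Here $\bPi=\PP$, so $\rho_k$ is the GMRES residual norm for $\A\bx=\PP\bb$. The matrix $\B$ is symmetric with spectrum in $[\eps,\|\A\|]$. Since $\|\I-\B/\|\A\|\,\|<1$, the GMRES residual norms for $\B\bx=\bb$ decrease strictly up to step $\ell$, and so $p$ has degree exactly $k$. By Lemma \ref{zeros}, its zeros lie in $[\eps,\|\A\|]$. With $a:=\eps c$ we therefore have
$$c\ge k/\|\A\|,\qquad1-a\le p(\eps)\le{\rm e}^{-a}.$$
By \eqref{inBK},
$$\Q(\wt\bx-\bx_\star)=(q(\eps)-cp(\eps))\br_\star=\frac{1-(1+a)p(\eps)}\eps\,\br_\star.$$
If $a\ge1/2$, then $(1+a){\rm e}^{-a}\le11/12$, and the first alternative holds.

Suppose that $a<1/2$, so that $p(\eps)\ge1/2$. Since $\A^\dag\E=\zero$, the identity \eqref{errid} gives
$$\|\wt\bx-\bx_\star\|\ge\|(\A^\dag+c\I)\PP\br\|\ge(k+1)\|\PP\br\|/\|\A\|.$$
Clearly $\|\PP\br\|=\|p(\A)\PP\bb\|\ge\rho_k$. Let $\wh p$ be a minimizer of least degree for $\rho_{k-1}$. Its zeros lie in $[\sigma,\|\A\|]$ by Lemma \ref{zeros}, so $\wh p(\eps)\ge1-(k-1)\delta\ge1/2$. The orthogonality $\br\perp\B\wh p(\B)\bb$ reads
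$$(\PP\br)^\top\A\wh p(\A)\PP\bb+\eps p(\eps)\wh p(\eps)\beta^2=0.$$
Hence $\|\PP\br\|\,\|\A\|\rho_{k-1}\ge\eps\beta^2/4$. This proves $\rho_{k-1}>0$ and the first inequality. The second holds because a maximum is at least the geometric mean.
\end{proof}

\section{An example}\label{example}

We compare the methods on a well-conditioned family. For small $\eps>0$ let $N=\lceil\ln(1/\eps)\rceil$, and let $\mathbf T$ be the tridiagonal matrix of order $N$ with diagonal entries $4$ and off-diagonal entries $1$. Take
$$\A=\begin{bmatrix}\mathbf T&\zero\\\zero&0\end{bmatrix},\qquad\B=\begin{bmatrix}\mathbf T&\zero\\\zero&\eps\end{bmatrix},\qquad\bb=\be_1+\be_{N+1}.$$
Then $2\le\sigma\le\|\A\|\le6$, $\beta=1$, $\|\bx_\star\|\ge1/6$, $\chi\le1$, and $\ell=N+1$.

Define $u_0=1$, $u_1=4$, and $u_{j+1}=4u_j-u_{j-1}$, so that $3u_j\le u_{j+1}\le4u_j$. For $k\le N-1$, the orthogonal complement of $\spa\{\mathbf T\be_1,\ldots,\mathbf T^k\be_1\}$ in $\spa\{\be_1,\ldots,\be_{k+1}\}$ is spanned by $\sum_{j=0}^k(-1)^ju_j\be_{j+1}$. Hence $\rho_k=(u_0^2+\cdots+u_k^2)^{-1/2}$. It follows that
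$$\rho_0=1,\qquad\rho_{k-1}/5\le\rho_k\le3^{-k}\quad(1\le k\le N-1),\qquad\rho_N=0.$$

We apply Theorem \ref{lower}. Its first alternative gives an error of at least $1/(12\eps)$, and it must hold for $k=N+1$. Its second alternative gives an error of at least
\begin{itemize}
\item[(i)] $5^{-N/4}/3$ for $1\le k\le N/4$, which is of order $\eps^{(\ln5)/4}$ with $(\ln5)/4<1/2$;
\item[(ii)] $(k+1)\sqrt\eps/66\ge N\sqrt\eps/264$ for $N/4<k\le N-1$;
\item[(iii)] $(N+1)/432$ for $k=N$, because $\rho_{N-1}\le3\eps$.
\end{itemize}
At $k=0$ the error is $\|\bx_\star\|$. For all sufficiently small $\eps$ we conclude that
$$\min_{0\le k\le\ell}\|\wt\bx_k^\rmg-\bx_\star\|\ge\frac{N\sqrt\eps}{264}.$$
Theorem \ref{upper} gives the upper bound $9(N+2)\sqrt{\eps/2}$. So that theorem is sharp up to an absolute constant, including its factor $k+1$. Table \ref{compare} adds the bounds from Theorem \ref{rsmar}.

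\begin{table}[H]
\caption{Errors on the example as $\eps\to0$.}\label{compare}
\begin{center}
\begin{tabular}{c|c|c|c}\toprule
Method & Lifting & Stopping step & Error\\\midrule
GMRES & \eqref{oldlift} & best possible & $\Theta(\sqrt\eps\,\ln(1/\eps))$\\
RSMAR & \eqref{oldlift} & first $k$ with $\|\B\br_k\|\le3\eps\|\br_k\|$ & $O(\eps\ln^2(1/\eps))$\\
MAR$_2$ & \eqref{newlift} & first $k$ with $\|\B^2\br_k\|\le3\eps^2\|\br_k\|$ & at most $3\eps$\\
\bottomrule
\end{tabular}
\end{center}
\end{table}

\section{Concluding remarks and future work}\label{end}

Lifting does not depend on range symmetry. Combined with the test \eqref{stop}, it yields the Drazin-inverse solution for any index, with an error linear in a sufficiently small perturbation of the matrix. For range-symmetric matrices, GMRES and RSMAR end at the same vector when the data are exact. Under perturbation, their lifted iterates have worst-case errors of order $\sqrt\eps$ and at most $\eps$, respectively, up to powers of $k$. This agrees with the preference for RSMAR over GMRES in \cite{DFW}, and it supplies a stopping criterion within the model \eqref{model}.

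Three questions remain. We have not analyzed rounding errors in the orthogonalization or in the projected problem, which may matter particularly for $m\ge2$. We do not know whether the powers of $k$ in Theorems \ref{pert} and \ref{rsmar} can be lowered. Finally, for matrices that are not range-symmetric, it would be useful to estimate the index and the resolvent bound during the iteration.

\end{document}
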